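# Wishart bounds for weighted low–rank approximation under Gaussian noise, with application to logistic mortality models

Claude

*Autonomous unpublished manuscript*

***Abstract*— The law of the likelihood ratio in weighted low–rank approximation depends on all the weights and on the unknown signal. We prove that, for circular complex Gaussian noise with known covariance, the unweighted problem with zero signal is least favourable in every dimension. For all weights and signals, the residual of the best rank–$K$ fit is stochastically at least the sum of all but the $K$ largest Wishart eigenvalues. The log–likelihood ratio is dominated by the sum of the $K$ largest ones, once a standard exponential variable is added to both. For real Gaussian noise unit weights are not extremal, and we prove a weight–free bound which loses at most a factor of two against the complex one. This gives finite–sample confidence regions in the Gaussian models. For logistic models on a table of fixed size with large expected counts, it gives asymptotically valid confidence regions and, under proportional growth of the counts, rank tests.**

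***Index Terms*— Weighted low–rank approximation; Likelihood ratio; Wishart distribution; Least favourable weights; Determinantal variety; Logistic loss**

## I. INTRODUCTION

The singular value decomposition (SVD) solves two problems at once. It gives the best least squares approximation of a given rank [8]. Through the eigenvalues of Wishart matrices, it also tells us how much such an approximation explains by chance alone. When the entries have different precisions one minimizes a weighted sum of squares instead, see [10] and [23] for real matrices and [18] for complex ones. The first advantage of the SVD is then lost: local minima appear, and the problem is NP–hard already in rank one [11]. We show that the second advantage largely survives.

Ispány et al. [13] treat weighted approximation as maximum likelihood estimation, in a heteroscedastic Gaussian model and in a logistic model for mortality tables. For the former they give asymptotic normality at a fixed matrix of known rank, with proportionally growing precisions, and they conjecture the same for the latter. The rank is chosen by inspecting ordinary singular values. Two questions remain. How large can the likelihood ratio be if the weights are arbitrary and some components of the signal are weak or absent? How large an improvement of the fit justifies a further component? The $\chi^2$ law answers neither, because the model is singular at matrices of lower rank. At singular points even the limit law depends, in general, on the Fisher information, see Drton [7].

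Wishart laws are known when the weights can be scaled away, as in Haberman's test of independence [12]. For square matrices and unit weights, Śniady [22] proved that adding a signal stochastically increases the singular values of complex Gaussian noise, and Banks et al. [1] proved the real analogue. For arbitrary linear designs, Law et al. [16] bounded the prediction risk of rank–constrained least squares up to logarithmic factors. Bounds for tubes around algebraic sets in terms of degree and dimension ([3], [4], [17]) hold in every Hilbert norm, but they do not identify the extremal norm.

In the first part of the paper we solve this extremal problem for complex matrices. Among all Hilbert norms and all signals, the Frobenius norm with zero signal gives the stochastically smallest residual and the largest expected log–likelihood ratio. No condition is placed on the dimensions, the rank, the ratios of the weights or the singular values of the signal.

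The proof counts, in two ways, the polynomials vanishing to high order on the matrices of low rank. Both counts use known ideas. The first uses the forbidden region of a partial Bergman kernel, studied by Shiffman and Zelditch [21], Berman [5], and Ross and Singer [19]; compare the volume formula of Ross and Witt Nyström [20] for canonical neighbourhoods in Kähler geometry. The second uses the description of determinantal ideals by De Concini et al. [6] and the classical passage from Young diagrams to Wishart eigenvalues, see [15]. The new point is that the count bounds the *metric* tubes of every Hilbert norm, with equality for the norm of Eckart and Young.

In the second part we turn to inference. The complex theorem yields a weight–free bound for the real Gaussian model of [13], and then asymptotic confidence regions and rank tests for the logistic model. We do not find the best constant in the real case. We show by an example that unit weights do not give it.

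Section II contains the volume inequality, and Section III its consequences for Gaussian models. Section IV treats confidence regions and rank tests. Section V concerns rank one, where the complex Wishart law is exact for every weight matrix of rank two. Section VI evaluates the bounds for a mortality table. All longer proofs are in the Appendix.

### Notation

Matrices are of size $I\times J$ over $\mathbb F=\mathbb R$ or $\mathbb C$. We assume $I\le J$, transposing if necessary, and put $m:=IJ$. The set of matrices of rank at most $K$ is $\mathcal V_K$. The entry–wise product is denoted by $\circ$, and $\sqrt W$ is the entry–wise root.

A *Hilbert norm* is a norm on $\mathbb F^{I\times J}$ induced by a scalar product $\langle\cdot,\cdot\rangle$, which in the complex case is Hermitian and linear in its first argument. The main example is $\|Z\|_W^2:=\sum w_{ij}|z_{ij}|^2$ with all $w_{ij}>0$. Unit weights give the Frobenius norm $\|\cdot\|_F$.

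Let $G$ have independent circular complex Gaussian entries with $\mathsf E|g_{ij}|^2=1$. The eigenvalues of $GG^*$ are $\lambda_1\ge\dots\ge\lambda_I$, and
$$S_K:=\lambda_1+\dots+\lambda_K .$$
We write $\eta$ for an exponential variable with mean one. The variables $\eta$ and $\chi^2_\nu$ are always independent of those to which they are added. Finally, $\xi\preceq\zeta$ means that $\mathsf P(\xi>c)\le\mathsf P(\zeta>c)$ for all $c$.

## II. WEIGHTED LOW–RANK APPROXIMATION

For a Hilbert norm, the residual of the best rank–$K$ approximation is
$$\delta_K(Z):=\min_{X\in\mathcal V_K}\|Z-X\|^2,\qquad K=0,\dots,I. \tag{1}$$
In particular $\delta_0(Z)=\|Z\|^2$. In the Frobenius norm, $\delta_K(Z)$ is the sum of the $I-K$ smallest eigenvalues of $ZZ^*$.

In this section $\mathbb F=\mathbb C$. Let $\mathsf{vol}$ be $\pi^{-m}$ times Lebesgue measure in coordinates orthonormal for $\|\cdot\|$. A ball of squared radius $r$ then has volume $r^m/m!$ in every Hilbert norm. Given a matrix $M$ and numbers $r,t_0,\dots,t_{I-1}\ge0$, put
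$$\Omega:=\{Z:\ \|Z-M\|^2\le r,\ \ \delta_K(Z)\ge t_K\text{ for }K=0,\dots,I-1\}.$$
Let $\Omega_F$ and $\mathsf{vol}_F$ be the same objects for the Frobenius norm and $M=0$.

**Theorem 1:** For every Hilbert norm on $\mathbb C^{I\times J}$, every $M$ and all $r,t_0,\dots,t_{I-1}\ge0$,
$$\mathsf{vol}(\Omega)\ge\mathsf{vol}_F(\Omega_F). \tag{2}$$

In particular, the proportion of a ball lying within a given distance of $\mathcal V_K$ is largest for the Frobenius ball centred at the origin. This holds for all radii.

For $k\in\mathbb N$, let $\mathcal P_k$ be the space of complex polynomials in the entries of $Z$ which have degree at most $kr$ and, for each $K<I$, vanish to order at least $kt_K$ at every point of $\mathcal V_K$. Vanishing to this order means that the Taylor expansion has no term of degree less than $kt_K$. The space $\mathcal P_k$ depends neither on the norm nor on $M$. Theorem 1 is therefore immediate from the following two lemmas.

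**Lemma 1:** $\displaystyle\limsup_{k\to\infty}k^{-m}\dim\mathcal P_k\le\mathsf{vol}(\Omega)$.

**Lemma 2:** $\displaystyle\liminf_{k\to\infty}k^{-m}\dim\mathcal P_k\ge\mathsf{vol}_F(\Omega_F)$.

## III. STOCHASTIC MODELS

Let the data matrix be
$$D=M+E, \tag{3}$$
where $M$ is deterministic. The density of $E$ is proportional to $\exp(-\|E\|^2/2)$ in the *real model* and to $\exp(-\|E\|^2)$ in the *complex model*. For the norm $\|\cdot\|_W$ the errors are independent with variances $w_{ij}^{-1}$, as in [13]. A general Hilbert norm allows any known nonsingular covariance. Define
$$\Lambda_K:=\|E\|^2-\delta_K(D)=\max_{X\in\mathcal V_K}\big(2\,\mathrm{Re}\langle E,X-M\rangle-\|X-M\|^2\big). \tag{4}$$
If $M\in\mathcal V_K$ and $\ell$ is the log–likelihood, then $\max_{\mathcal V_K}\ell-\ell(M)$ equals $\Lambda_K$ in the complex model and $\Lambda_K/2$ in the real one.

**Theorem 2:** In the complex model the following hold for every Hilbert norm.

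(a) For every $M$ and all $t_0,\dots,t_{I-1}\ge0$,
$$\mathsf P\big(\delta_K(D)\ge t_K\text{ for all }K\big)\ge\mathsf P\big(\lambda_{K+1}+\dots+\lambda_I\ge t_K\text{ for all }K\big).$$

(b) If $M=0$, then for all $c_1,\dots,c_I$,
$$\mathsf P(\Lambda_K\le c_K\text{ for all }K)\ge\mathsf P(S_K\le c_K\text{ for all }K).$$
In particular $\Lambda_K\preceq S_K$.

(c) For every $M$ and $1\le K\le I$,
$$\Lambda_K+\eta\preceq S_K+\eta . \tag{5}$$

Equality holds throughout for unit weights and $M=0$.

By (c), the supremum of $\mathsf E\Lambda_K$ over all weights and signals is exactly $\mathsf ES_K$. For $I=J$, Edelman [9] showed that $\mathsf P(\lambda_I\ge t)=e^{-It}$. Hence (a) gives $\mathsf P(\delta_{I-1}(D)\ge t)\ge e^{-It}$ for the squared distance to the singular matrices, whatever the norm and the mean.

**Theorem 3:** In the real model, for every Hilbert norm, every $M$ and $1\le K\le I$,
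$$\Lambda_K+\chi^2_{KJ+2}\preceq2(S_K+\eta). \tag{6}$$
If $M=0$, then also $\Lambda_K+\chi^2_{KJ}\preceq2S_K$.

Let $q_\alpha$ be defined by $\mathsf P(S_K+\eta>q_\alpha)=\alpha$, where $0<\alpha<1$. It depends only on $I,J,K,\alpha$ and can be simulated with the ordinary SVD. It also has a simple explicit bound.

**Lemma 3:** With $\kappa:=(\sqrt I+\sqrt J)^2$, we have $\mathsf ES_K\le K\kappa$ and
$$q_\alpha\le\Big(\sqrt{K\kappa+1}+\sqrt{\ln(1/\alpha)}\Big)^2. \tag{7}$$

Thus in the real model
$$\mathsf E\Lambda_K\le2\mathsf ES_K-KJ\le K\big(J+4\sqrt{IJ}+2I\big). \tag{8}$$
Let $K$ be fixed and let $I,J\to\infty$ proportionally. By the Marchenko–Pastur law, real unit weights and $M=0$ give $\mathsf E\Lambda_K\ge(1-o(1))K\kappa$. So in this regime (8) exceeds the true supremum by a factor of at most $2-J/\kappa+o(1)\le7/4+o(1)$.

The upper bounds on $\Lambda_K$ also cover missing entries. Suppose that some $w_{ij}=0$, and define $\Lambda_K$ by the right–hand side of (4) with a supremum. Replace the zero weights by $\varepsilon$, add independent noise in those cells, and keep $\sqrt W\circ E$ fixed as $\varepsilon\to0$. For each $X$ the expression in (4) converges, so $\Lambda_K\le\liminf_{\varepsilon\to0}\Lambda_K^{(\varepsilon)}$. Fatou's lemma transfers Theorem 2(b),(c) and Theorem 3.

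## IV. CONFIDENCE REGIONS AND RANK TESTS

Put
$$c_\alpha:=q_\alpha\quad(\mathbb F=\mathbb C),\qquad c_\alpha:=2q_{\alpha/2}-KJ\quad(\mathbb F=\mathbb R), \tag{9}$$
and consider the likelihood region
$$C_\alpha:=\{X\in\mathcal V_K:\ \|D-X\|^2\le\delta_K(D)+c_\alpha\}.$$

**Corollary 1:** In both Gaussian models, for every Hilbert norm and every $M\in\mathcal V_K$,
$$\mathsf P(M\in C_\alpha)\ge1-\alpha,\qquad\mathsf E\sup_{X\in C_\alpha}\|X-M\|^2\le2c_\alpha+8K\kappa .$$

In the complex model no threshold below the upper $\alpha$–quantile of $S_K$ has this coverage, as unit weights and $M=0$ show.

Coverage does not require solving the NP–hard problem (1). If $\delta_K(D)$ is replaced by the residual of any fit of rank at most $K$, such as the output of the Fisher scoring algorithm of [13], the region can only grow.

In the logistic model of [13] the entries $d_{ij}$ are independent binomial variables with $n_{ij}$ trials and probabilities $p_{ij}=(1+e^{-a_{ij}})^{-1}$, where $A=(a_{ij})$ has low rank. The log–likelihood and the weights are
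$$\ell(X)=\sum_{i,j}\big(d_{ij}x_{ij}-n_{ij}\ln(1+e^{x_{ij}})\big),\qquad w_{ij}=n_{ij}p_{ij}(1-p_{ij}).$$
Consider a sequence of models indexed by $n$, with $I$ and $J$ fixed and weight matrices $W_n$. To test rank $K$ against rank $K+L$ we use
$$T_n:=2\Big(\sup_{\mathcal V_{K+L}}\ell-\sup_{\mathcal V_K}\ell\Big)$$
in the logistic model, and $T_n:=\delta_K(D_n)-\delta_{K+L}(D_n)$ in the Gaussian ones.

**Theorem 4:** (a) In the logistic model let $1\le K\le I$ and $A_n\in\mathcal V_K$, and suppose that the smallest entry of $W_n$ tends to infinity. Then, with the real threshold (9),
$$\limsup_{n\to\infty}\mathsf P\Big(2\big(\sup_{\mathcal V_K}\ell-\ell(A_n)\big)>c_\alpha\Big)\le\alpha .$$

(b) In any of the three models let the signal be a fixed matrix of rank exactly $K$. Let $1\le L\le I-K$, and suppose that $n^{-1}W_n$ converges to a strictly positive matrix. Then $T_n$ converges in law to the statistic $\Lambda_L$ of a Gaussian model of size $(I-K)\times(J-K)$ with zero signal and some Hilbert norm. This limit model is real if the original one is real Gaussian or logistic, and complex otherwise.

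In part (a) the weights may grow at arbitrarily different rates, and $A_n$ may have, or approach, a lower rank.

By part (b), the threshold (9) with $(I,J,K)$ replaced by $(I-K,J-K,L)$ gives a rank test of asymptotic level at most $\alpha$, free of all nuisance parameters. In the complex model Theorem 2(b) allows the quantile of $S_L$ for that size instead. This value is best possible, since unit weights attain it.

The limit norm in (b) is usually not an entry–wise weighted norm. For this reason general Hilbert norms are needed even when the errors are independent.

## V. WEIGHTED DYADIC APPROXIMATION

Let $K=1$ and $M=0$. If $W$ has rank one, rescaling rows and columns reduces the problem to the SVD. No such reduction is available if $W$ has rank two, yet the Wishart law remains exact.

**Theorem 5:** In the complex model with $M=0$, let $W$ be strictly positive and of rank at most two. Then $\Lambda_1$ has the same law as $\lambda_1$. In particular, for $2\times J$ matrices the law of $\Lambda_1$ does not depend on the positive weights.

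The bound is also approached by some extremely uneven weights.

**Lemma 4:** Let $M=0$ and $w_{ij}=e^{\beta ij}$, and keep $G=\sqrt W\circ E$ fixed. Over either field, almost surely,
$$\liminf_{\beta\to\infty}\Lambda_1\ge\max_\Gamma\sum_{(i,j)\in\Gamma}|g_{ij}|^2, \tag{10}$$
where $\Gamma$ runs over the lattice paths from $(1,1)$ to $(I,J)$ with steps $(1,0)$ and $(0,1)$.

For complex noise the right–hand side of (10) is the last passage time with exponential weights. Johansson [15] proved that it has the law of $\lambda_1$. Together with Theorem 2(b), this shows that $\Lambda_1\to\lambda_1$ in law as $\beta\to\infty$.

The same weights show that Theorem 2 has no literal real analogue. Take $I=J=2$ and real noise. By (10) and Fatou's lemma,
$$\liminf_{\beta\to\infty}\mathsf E\Lambda_1\ge2+\mathsf E\max(g_{12}^2,g_{21}^2)=3+2/\pi>3.63 .$$
For unit weights the larger singular value is distributed as $(R_1+R_2)/\sqrt2$, where $R_1^2$ and $R_2^2$ are independent $\chi^2_2$ variables. This gives $\mathsf E\Lambda_1=2+\pi/2<3.58$. So the real Wishart law is not an upper bound for all weights, and the least favourable real weights remain unknown.

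## VI. APPLICATION TO MORTALITY TABLES

The Hungarian table in [13] covers 60 years and 101 ages and is fitted with $K=2$. For this size and $\alpha=0.05$, formulas (7) and (9) give $c_\alpha<1268$. The $\chi^2$ approximation has 318 degrees of freedom and gives about 361, but it is justified only when both components are strong. Our larger threshold needs no such assumption.

For testing rank two against rank three, the size in Theorem 4(b) is $58\times99$. An increase of $2\ell$ by more than 663 is then significant at asymptotic level $0.05$, whatever the proportions of the exposures.

These thresholds use only the size of the table, and no data are reanalysed here. For the logistic model their justification is asymptotic, and requires large expected numbers of deaths and survivors in every cell.

## VII. APPENDIX

**Proof of Lemma 1.** Use orthonormal coordinates. Give $\mathcal P_k$ the scalar product of $L^2$ with respect to the measure $k^me^{-k\|Z-M\|^2}d\mathsf{vol}$. For an orthonormal basis $f_1,\dots,f_d$ put
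$$\rho_k(Z):=e^{-k\|Z-M\|^2}\sum_{i=1}^d|f_i(Z)|^2 .$$
Then $\int\rho_k\,d\mathsf{vol}=k^{-m}\dim\mathcal P_k$. If $d>0$, the Cauchy–Schwarz inequality shows that $\rho_k(Z)$ is the maximum of $|f(Z)|^2e^{-k\|Z-M\|^2}$ over unit vectors $f\in\mathcal P_k$.

Fix such an $f$ and a matrix $X$. Define the entire function
$$\tilde f(Y):=f(X+Y)\exp\Big(-k\langle Y,X-M\rangle-\tfrac k2\|X-M\|^2\Big).$$
It satisfies
$$|\tilde f(Y)|^2e^{-k\|Y\|^2}=|f(X+Y)|^2e^{-k\|X+Y-M\|^2},$$
so it has unit norm for the measure $k^me^{-k\|Y\|^2}d\mathsf{vol}$. The monomials $(k^{|\nu|}/\nu!)^{1/2}Y^\nu$ form an orthonormal basis of the entire functions square integrable for this measure [2].

Suppose that all terms of the Taylor series of $\tilde f$ have degrees in a set $\Delta$. The Cauchy–Schwarz inequality and the multinomial theorem give, with $Y=Z-X$,
$$|f(Z)|^2e^{-k\|Z-M\|^2}\le e^{-k\|Y\|^2}\sum_{j\in\Delta}\frac{(k\|Y\|^2)^j}{j!}=\mathsf P\big(\mathsf{Po}(k\|Z-X\|^2)\in\Delta\big), \tag{11}$$
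where $\mathsf{Po}(x)$ is a Poisson variable with mean $x$.

For $X=M$, the function $\tilde f$ is a polynomial of degree at most $kr$. For $X$ a nearest point of $\mathcal V_K$ to $Z$, it vanishes at the origin to order at least $kt_K$. Hence, for every $K<I$,
$$\rho_k(Z)\le\min\Big\{\mathsf P\big(\mathsf{Po}(k\|Z-M\|^2)\le kr\big),\ \mathsf P\big(\mathsf{Po}(k\delta_K(Z))\ge kt_K\big)\Big\}.$$
Thus $\rho_k\le1$, and the law of large numbers gives $\rho_k(Z)\to0$ for $Z\notin\Omega$.

Markov's inequality applied to $2^{-\mathsf{Po}(kx)}$ gives $\mathsf P(\mathsf{Po}(kx)\le kr)\le(2^re^{-x/2})^k$. Together with $\rho_k\le1$, this yields the integrable bound $\rho_k(Z)\le2^re^{-\|Z-M\|^2/2}$ for all $k$. The reverse Fatou lemma completes the proof. ∎

**Proof of Lemma 2.** Let $\Delta_a(Z)$ be the leading principal $a\times a$ minor. For a partition $\mu_1\ge\dots\ge\mu_I\ge0$, extended by zeros, put
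$$p_\mu:=\prod_{a=1}^I\Delta_a^{\mu_a-\mu_{a+1}} .$$
Let $\mathcal M_\mu$ be the span of the polynomials $Z\mapsto p_\mu(AZB)$, with $A$ and $B$ invertible. Its elements are homogeneous of degree $\sum\mu_a$.

Cauchy's decomposition (see [6]) states that the polynomial ring is the direct sum of the spaces $\mathcal M_\mu$, and that $\dim\mathcal M_\mu=d_I(\mu)d_J(\mu)$. Here $d_n$ is given by Weyl's formula
$$d_n(\mu)=\prod_{1\le a<b\le n}\frac{\mu_a-\mu_b+b-a}{b-a}.$$
Factors with $a>I$ equal one. Dropping $b-a$ from the remaining numerators gives $\dim\mathcal M_\mu\ge h(\mu)$, where
$$h(x):=\prod_{1\le a<b\le I}(x_a-x_b)^2\ \prod_{a=1}^I\frac{x_a^{J-I}}{(I-a)!\,(J-a)!}.$$
This polynomial is homogeneous of degree $m-I$.

Let $X\in\mathcal V_K$, and expand $\Delta_a(X+Y)$ multilinearly in the columns. Every term with more than $K$ columns from $X$ is zero. So $\Delta_a$ vanishes at $X$ to order at least $a-K$ when $a>K$. Consequently $p_\mu$ vanishes at $X$ to order at least
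$$\sum_{a>K}(a-K)(\mu_a-\mu_{a+1})=\sum_{a>K}\mu_a .$$
The maps $Z\mapsto AZB$ preserve $\mathcal V_K$, so the same holds for every element of $\mathcal M_\mu$. Therefore $\mathcal M_\mu\subset\mathcal P_k$ whenever $\mu/k$ lies in the polytope
$$\Pi:=\Big\{x_1\ge\dots\ge x_I\ge0:\ \sum_ax_a\le r,\ \ \sum_{a>K}x_a\ge t_K\text{ for all }K<I\Big\}.$$
By convergence of Riemann sums,
$$k^{-m}\dim\mathcal P_k\ge k^{-I}\sum_{\mu/k\in\Pi}h(\mu/k)\longrightarrow\int_\Pi h(x)\,dx .$$

The ordered eigenvalues $\lambda_1,\dots,\lambda_I$ have joint density $h(x)e^{-\sum x_a}$, see James [14], while $G$ has density $e^{-\|Z\|_F^2}$ with respect to $\mathsf{vol}_F$. Hence the map sending $Z$ to the ordered eigenvalues of $ZZ^*$ carries $\mathsf{vol}_F$ to $h(x)\,dx$. By the Eckart–Young theorem the preimage of $\Pi$ is $\Omega_F$. Thus $\int_\Pi h=\mathsf{vol}_F(\Omega_F)$. ∎

**Proof of Theorem 2.** With respect to $\mathsf{vol}$, the matrix $D$ has density
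$$e^{-\|Z-M\|^2}=\int_0^\infty e^{-r}\,\mathbf 1\{\|Z-M\|^2\le r\}\,dr .$$
Integrating (2) against $e^{-r}dr$ proves (a).

For (b), let $\omega$ be uniform on the unit sphere of $\|\cdot\|$. Let $\omega_F$ and $\delta_K^F$ refer to the Frobenius norm. Apply (2) with $M=0$, $t_0=1$, $r=1+\varepsilon$ and $t_K=s_K\ge0$ for $1\le K<I$. Divide by the volume of the shell $1\le\|Z\|^2\le1+\varepsilon$, which is the same for both norms. Since $\delta_K$ is homogeneous of degree two, we obtain
$$\mathsf P\Big(\delta_K(\omega)\ge\frac{s_K}{1+\varepsilon},\ 1\le K<I\Big)\ge\mathsf P\big(\delta^F_K(\omega_F)\ge s_K,\ 1\le K<I\big).$$
Letting $\varepsilon\downarrow0$ removes the factor $1+\varepsilon$. The resulting inequality extends trivially to negative $s_K$.

Now $E=\sqrt\varrho\,\omega$, where $\varrho=\|E\|^2$ is independent of $\omega$ and has the same gamma law for every norm. The event $\Lambda_K\le c_K$ is the event $\delta_K(\omega)\ge1-c_K/\varrho$. For $K=I$ it involves only $\varrho$. Conditioning on $\varrho$ proves (b).

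For (c), formula (4) gives, for every real $c$,
$$\begin{aligned}\mathsf P(\Lambda_K+\eta>c)&=\mathsf E\min\{1,e^{\Lambda_K-c}\}\\&=\int\exp\big(-\max\{\|Z-M\|^2,\ \delta_K(Z)+c\}\big)\,d\mathsf{vol}\\&=\int_0^\infty e^{-r}\,\mathsf{vol}\{\|Z-M\|^2\le r,\ \delta_K(Z)<r-c\}\,dr .\end{aligned}$$
If $r\le c$, the last set is empty. Otherwise its volume is $r^m/m!-\mathsf{vol}(\Omega)$, where $t_K=r-c$ and the other thresholds are zero. By Theorem 1 this volume is largest for the Frobenius norm and $M=0$, in which case $\Lambda_K=S_K$. ∎

**Proof of Theorem 3.** The formula $\|X+\mathrm iY\|^2:=\|X\|^2+\|Y\|^2$ extends the real norm to a Hilbert norm on $\mathbb C^{I\times J}$. Let $E'$ be an independent copy of $E$. Then $(D+\mathrm iE')/\sqrt2$ follows the complex model with signal $M/\sqrt2$. Its statistic $\Lambda_K^{\mathbb C}$ satisfies
$$2\Lambda_K^{\mathbb C}=\|E\|^2+\|E'\|^2-\min_X\|D+\mathrm iE'-X\|^2,$$
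where $X$ runs over complex matrices of rank at most $K$.

Condition on $E$. Let $\widehat M$ be a best real approximation of $D$ in $\mathcal V_K$, and choose a $K$–dimensional subspace of $\mathbb R^I$ containing its columns. The real matrices with all columns in this subspace form a linear space of dimension $KJ$. Let $Y$ be the orthogonal projection of $E'$ onto that space.

The complex matrix $\widehat M+\mathrm iY$ has rank at most $K$. Using it as $X$ gives
$$2\Lambda_K^{\mathbb C}\ge\Lambda_K+\|Y\|^2 .$$
The conditional law of $\|Y\|^2$ is $\chi^2_{KJ}$, so $\Lambda_K+\chi^2_{KJ}\preceq2\Lambda_K^{\mathbb C}$. Since $2\eta$ is a $\chi^2_2$ variable, both assertions follow from Theorem 2. ∎

**Proof of Lemma 3.** Let $L(I,J)$ be the right–hand side of (10) for complex noise. By [15], $L(I,J)$ has the law of $\lambda_1$, and $n^{-1}\mathsf EL(nI,nJ)\to\kappa$. Joining optimal paths in $n$ diagonal blocks gives $\mathsf EL(nI,nJ)\ge n\,\mathsf EL(I,J)$. Hence $\mathsf E\lambda_1\le\kappa$ and $\mathsf ES_K\le K\kappa$.

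Write $\eta=|g_0|^2$ with a further standard complex Gaussian variable $g_0$. Then $\sqrt{S_K+\eta}$ is a norm of $(G,g_0)$ bounded by the Euclidean norm. It is therefore a 1–Lipschitz function of independent real Gaussian variables of variance $1/2$. By Gaussian concentration it exceeds its mean by $t$ with probability at most $e^{-t^2}$. Its mean is at most $\sqrt{K\kappa+1}$, which proves (7). ∎

**Proof of Corollary 1.** The matrix $M$ belongs to $C_\alpha$ exactly when $\Lambda_K\le c_\alpha$. In the complex model the coverage follows from (5). In the real model $\mathsf P(\chi^2_{KJ+2}>KJ)\ge1/2$, because the median of $\chi^2_\nu$ exceeds $\nu-1$. Hence (6) gives
$$\mathsf P(\Lambda_K>c)\le2\,\mathsf P\big(2(S_K+\eta)>c+KJ\big), \tag{12}$$
and the right–hand side equals $\alpha$ at $c=c_\alpha$.

Let $X\in C_\alpha$ and $H=X-M$. Since $\delta_K(D)\le\|E\|^2$, we have $\|H\|^2\le c_\alpha+2\,\mathrm{Re}\langle E,H\rangle$. Let $\Lambda_K'$ be the statistic (4) for the signal $M/2$ and the same noise. Inserting $X/2$ gives $\Lambda_K'\ge\mathrm{Re}\langle E,H\rangle-\|H\|^2/4$. Thus $\|H\|^2\le2c_\alpha+4\Lambda_K'$. Finally, $\mathsf E\Lambda_K'\le2K\kappa$ in both models. ∎

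**Proof of Theorem 4.** In the logistic model use the coordinates $h=\sqrt{W_n}\circ(X-A_n)$. Let $\xi_n$ have entries $(d_{ij}-n_{ij}p_{ij})/\sqrt{w_{ij}}$. By the central limit theorem and Skorokhod's representation, we may assume that $\xi_n$ converges almost surely to a standard real Gaussian matrix $\xi$.

The function $b(a)=\ln(1+e^a)$ satisfies $|b'''|\le b''$, so $e^{-|s|}\le b''(a+s)/b''(a)\le e^{|s|}$. Taylor's formula therefore gives
$$f_n(h):=2\big(\ell(X)-\ell(A_n)\big)\longrightarrow f(h):=2\langle\xi,h\rangle_F-\|h\|_F^2$$
uniformly on bounded sets, almost surely.

These functions are concave and vanish at zero. For large $n$ they are negative on the sphere of radius $2\|\xi\|_F+1$, and hence outside it. Consequently, for any sets $B_n$ containing zero,
$$\sup_{B_n}f_n-\sup_{B_n}f\longrightarrow0\quad\text{almost surely}. \tag{13}$$

For (a) take $B_n=\sqrt{W_n}\circ(\mathcal V_K-A_n)$. Then $\sup_{B_n}f$ is the statistic $\Lambda_K$ of the real Gaussian model with weights $W_n$ and signal $A_n$. Apply (12), which is uniform in both, with $c=c_\alpha-\varepsilon$. Then let $\varepsilon\downarrow0$, using the continuity of the law of $S_K+\eta$.

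For (b), relation (13) reduces the logistic case to the real Gaussian one. Let $W=\lim n^{-1}W_n$, $\tau=n^{-1/2}$ and $X=M+\tau H$, where $M$ is the signal. Choose orthonormal row and column bases in which $M$ has an invertible upper left $K\times K$ block $\Sigma$ and zeros elsewhere. For bounded $H$ and small $\tau$, the Schur complement formula gives
$$\mathsf{rank}(M+\tau H)=K+\mathsf{rank}\big(H_{22}-\tau H_{21}(\Sigma+\tau H_{11})^{-1}H_{12}\big).$$
So, on bounded sets, changing $H_{22}$ by $O(\tau)$ takes points of $\tau^{-1}(\mathcal V_{K+l}-M)$ to points of
$$\mathcal T_l:=\{H:\ \mathsf{rank}(H_{22})\le l\},$$
and conversely.

Keep the standardized noise fixed. The objective in (4) then converges locally uniformly in $H$, and its maximizers stay bounded. Hence
$$T_n\longrightarrow\min_{H\in\mathcal T_0}\|E-H\|_W^2-\min_{H\in\mathcal T_L}\|E-H\|_W^2,$$
where $E$ is the noise for the weights $W$.

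Give the lower right blocks the quotient norm $\|Z\|:=\min\{\|H\|_W:H_{22}=Z\}$. The map $H\mapsto H_{22}$ is an isometry on the orthogonal complement of its kernel $\mathcal T_0$. So $E_{22}$ is the noise of model (3) for this norm. The limit equals $\delta_0(E_{22})-\delta_L(E_{22})$, as claimed. For unit weights the quotient norm is the Frobenius norm. ∎

**Proof of Theorem 5.** The case $I=1$ is trivial, so let $I\ge2$. Put $a=W\mathbf 1/(\mathbf 1^\top W\mathbf 1)$ and $b=W^\top\mathbf 1$. These vectors are positive. The matrix $W-ab^\top$ annihilates both $\ker W$ and $\mathbf 1$, so its rank is at most one. Thus $W=ab^\top+cd^\top$ with real $c$ and $d$.

We work with $G=\sqrt W\circ E$, the Frobenius scalar product, and the cone $\mathcal X:=\sqrt W\circ\mathcal V_1$, which is a complex manifold away from zero. The distance to $\mathcal X$ is differentiable almost everywhere. Hence $G$ has almost surely a unique nearest point $P\in\mathcal X$, and $P\ne0$. The residual $R=G-P$ is orthogonal to the tangent space at $P$, which contains $P$. So $\Lambda_1=\|P\|_F^2$.

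*Step 1: if $P\ne0$ is nearest to $P+R$, then it is nearest to $P-R$.* Let $P'\in\mathcal X$. Choose two–dimensional spaces $\mathcal U_1\subset\mathbb C^I$ and $\mathcal U_2\subset\mathbb C^J$ such that $\mathcal L:=\sqrt W\circ(\mathcal U_1\otimes\mathcal U_2)$ contains $P$ and $P'$.

The Hermitian forms $\mathsf{diag}(a)$ and $\mathsf{diag}(c)$ can be diagonalized simultaneously on $\mathcal U_1$, because the first is positive definite. The same holds for $\mathsf{diag}(b)$ and $\mathsf{diag}(d)$ on $\mathcal U_2$. Products of the basis vectors give an orthogonal basis of $\mathcal L$. After normalizing and relabelling it, $\mathcal X\cap\mathcal L$ is the zero set of
$$Q(z)=s_1z_{11}z_{22}-s_2z_{12}z_{21},\qquad s_1\ge s_2>0 .$$

The functional $h\mapsto\langle h,R\rangle_F$ on $\mathcal L$ vanishes on the kernel of the nonzero differential $dQ_P$. It therefore equals $\theta\,dQ_P$ for some $\theta\in\mathbb C$. If $P+h\in\mathcal X\cap\mathcal L$, then $dQ_P(h)=-Q(h)$, and so
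$$\|\pm R-h\|_F^2-\|R\|_F^2=\|h\|_F^2\pm2\,\mathrm{Re}\big(\theta Q(h)\big). \tag{14}$$
Since $2|Q(h)|\le s_1\|h\|_F^2$, it suffices to prove that $|\theta|s_1\le1$.

Suppose not. Choose $\zeta$ with $|\zeta|=1$ and $\theta\zeta^2=-|\theta|$. Let $h_\varphi$ have coordinates $z_{11}=\zeta e^{\mathrm i\varphi}$, $z_{22}=\zeta e^{-\mathrm i\varphi}$ and $z_{12}=z_{21}=0$. The real quadratic form $\|h\|_F^2+2\,\mathrm{Re}(\theta Q(h))$ is negative at every $h_\varphi$.

The function $F=dQ_P/Q$ is holomorphic and nonconstant near each $h_\varphi$, and $F(h_{\varphi+\pi})=-F(h_\varphi)$. Hence $F(h_\varphi)$ is real for some $\varphi$. By the open mapping theorem there is a nearby $h$ at which $F(h)$ is real and nonzero and the quadratic form is still negative. Then $Q(P-F(h)h)=0$. By (14), this point of $\mathcal X$ is closer to $P+R$ than $P$ is, a contradiction.

*Step 2: the pairs $(P,R)$ and $(P,-R)$ have the same law.* Let $\mathcal N$ be the normal bundle of $\mathcal X\setminus\{0\}$. Put $\Phi(P,R)=P+R$ and $\sigma(x,y)=\mathrm{Im}\langle x,y\rangle_F$.

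The mixed terms of the pullback $\Phi^*\sigma$ form, up to sign, the exterior derivative of the one–form $\mathrm{Im}\langle dP,R\rangle_F$. This one–form vanishes on $\mathcal N$. So $\Phi^*\sigma=P^*\sigma+R^*\sigma$, which is invariant under $R\mapsto-R$.

The volume form is a constant multiple of $\sigma^m$, so its pullback is invariant too. So is the Gaussian density $e^{-\|P\|_F^2-\|R\|_F^2}$. By Step 1, the set of pairs for which $P$ is nearest to $P+R$ is also invariant. Almost every $G$ has exactly one preimage in this set, and the area formula proves the claim.

*Step 3: the law of $\Lambda_1$ does not change along a path of weights.* For $0\le\tau\le1$ the matrix $W_\tau=ab^\top+\tau cd^\top$ is positive and has rank at most two. With $G$ fixed, let
$$\Lambda(\tau)=\max_{X\in\mathcal V_1,\ \|X\|_F=1}\frac{|\langle G,\sqrt{W_\tau}\circ X\rangle_F|^2}{\|\sqrt{W_\tau}\circ X\|_F^2}$$
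be the corresponding statistic. It is Lipschitz in $\tau$, with constant $O(\|G\|_F^2)$.

For every $X\in\mathcal V_1$ we have $\Lambda(\tau)\ge\|G\|_F^2-\|G-\sqrt{W_\tau}\circ X\|_F^2$, with equality at an optimal $X$. Hence, wherever the derivative exists,
$$\Lambda'(\tau)=2\,\mathrm{Re}\langle B_\tau\circ P,R\rangle_F,$$
where $B_\tau$ is the entry–wise derivative of $\ln\sqrt{W_\tau}$. This expression is odd in $R$, while $\Lambda(\tau)=\|P\|_F^2$. For a smooth compactly supported $\psi$, Fubini's theorem and Step 2 give
$$\mathsf E\psi(\Lambda(1))-\mathsf E\psi(\Lambda(0))=\int_0^1\mathsf E\big[\psi'(\Lambda(\tau))\Lambda'(\tau)\big]\,d\tau=0 .$$
Finally $\sqrt{W_0}\circ\mathcal V_1=\mathcal V_1$, so $\Lambda(0)=\lambda_1$. ∎

**Proof of Lemma 4.** The cells of a path $\Gamma$ form a spanning tree of the complete bipartite graph on rows and columns. Almost surely all $g_{ij}\ne0$. So there are real $x_i,y_j$ and $u_i,v_j\in\mathbb F$ such that
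$$\phi(i,j):=ij+x_i+y_j=0\quad\text{and}\quad u_iv_j=g_{ij}\qquad\text{for }(i,j)\in\Gamma .$$

If $\Gamma$ passes from row $i$ to row $i+1$ in column $j_i$, then $\phi(i+1,j)-\phi(i,j)=j-j_i$. Thus in each column $\phi$ decreases strictly as one moves away from $\Gamma$, and $\phi<0$ off $\Gamma$.

Let $X$ be the rank–one matrix with entries $e^{\beta(x_i+y_j)/2}u_iv_j$. As $\beta\to\infty$, the matrix $\sqrt W\circ X$ tends to $G$ on $\Gamma$ and to zero elsewhere. Inserting $X$ in (4) proves (10). ∎
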